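# Faithful Pruning: The Optimal Yield of Clean Data in Regular Models of Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Data cleaning promises a dataset that any later model can treat as clean. We ask when this holds literally: when can one delete examples from a noisy dataset so that the rest is close, in total variation, to an independent sample with uncorrupted labels? We answer the question for overlapping classes in a smooth, identifiable, correctly specified parametric model, with unknown noise matrix and unknown feature distribution. The largest fraction that can be kept is the smaller of a ratio of Fisher informations and a ratio of label probabilities. Every smaller fraction is attained by a pilot fit followed by one pass over the data, with a sample size polynomial in the dimension and the regularity constants. The pass prunes with a model fitted to everything seen *minus* everything kept.

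When the noise matrix is known and each diagonal entry maximizes its row, the optimal fraction is at least the squared smallest singular value of the normalized joint distribution of noisy and true labels, taken at the worst feature value. For unrestricted positive posteriors on a finite feature space this value is exact, and relabeling or synthesis cannot improve on deletion. In that setting, with $K$ equally likely feature values, a counting method needs only $O(K\log K)$ examples.

## 1 Introduction

Confident learning (CL) separates the cleaning of a dataset from its use (Northcutt et al., 2021). It estimates the joint distribution of noisy and true labels, prunes suspicious examples, and passes the remainder to an arbitrary learner. The person who later trains, calibrates or tests on the data is meant to need no knowledge of the noise. Two questions follow. Can a pruned dataset stand in for a clean one in *every* later use? If so, how much of the data can be kept?

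The theory of CL approaches these questions by finding the label errors. Its conditions require predicted probabilities that reveal the true label of each example. When classes overlap, no such probabilities exist, because an unlikely label may be an error or a correct rare event. Deleting all unlikely labels then distorts the data in a new way.

Randomized pruning does not immediately solve the problem. If the clean and noisy posteriors $p$ and $q$ were known, keeping each example with probability proportional to $p/q$ would give an exactly clean sample. With estimated posteriors, every decision shares the same estimation error. This error has order $n^{-1/2}$, which is large enough to be detected in any constant fraction of $n$ examples. Holding out the training data does not remove it (Prop. 1).

To our knowledge, the fraction of data that pruning can deliver as statistically clean has not been determined before. This paper makes two contributions.

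First, we determine that fraction in smooth, identifiable, correctly specified parametric models with overlapping classes (Thms. 1 and 2). The noise matrix and the feature distribution may both be unknown. The method subtracts the released examples from the likelihood used to fit the cleaning model. This makes the model's error nearly independent of the released data.

Second, for a known, invertible noise matrix, we bound the fraction below through the joint distribution of noisy and true labels. The bound is exact for unrestricted positive posteriors on a finite feature space (Cor. 1), where a counting method attains it with exponentially small error (Thm. 3). Both results use the hypothesis of CL that each diagonal entry of the noise matrix maximizes its row. Here that hypothesis makes deletion as powerful as arbitrary editing.

Section 2 states the problem, Section 3 the methods, and Section 4 the theory. Related work and open questions follow in Sections 5 and 6. Proofs are in the Appendix.

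## 2 Framework and Problem Set-up

A feature $x$ is drawn from a distribution $P$ on a standard Borel space, and a true label $y^*\in[m]$ is drawn from the posterior $p(\cdot|x)$. We observe $n$ independent examples $(x,\tilde y)$.

**Assumptions.** The noise is class-conditional (Angluin and Laird, 1988), with matrix $T_{ij}=\Pr(\tilde y=i\mid y^*=j)$. The noisy posterior is therefore $q(\cdot|x)=Tp(\cdot|x)$. We call $T$ *row-dominant* if $T_{ii}\ge T_{ij}$ for all $i,j$.

**Notation.** We write $P\otimes p$ for the law of a clean example, $|\cdot|$ for the Euclidean norm, $\succeq$ for the semidefinite order, and $D_p$ for the diagonal matrix with diagonal $p$. In a parametric model, $\theta\in\Theta\subset\mathbb R^d$ specifies both $p_\theta$ and the noise matrix, and $\theta^*$ is its true value. The clean and noisy scores are $s_\theta=\nabla\log p_\theta$ and $\tilde s_\theta=\nabla\log q_\theta$. The two Fisher informations at $\theta^*$ are

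$$I=\mathbb E_{P\otimes p}[ss^\top],\qquad J=\mathbb E_{P\otimes q}[\tilde s\tilde s^\top].$$

**Goal.** We seek the largest fraction of the data that can be released with vanishing defect, in the following sense.

**Definition 1 (Editor and Pruner).** An *editor* with *yield* $\kappa$ is a randomized map from $n$ examples to a list of $\ell=\lfloor\kappa n\rfloor$ examples, or to a failure symbol. A *pruner* is an editor whose output consists of distinct, unaltered entries of its input.

**Definition 2 (Defect).** The *defect* of an editor is the total variation distance between the law of its output and $(P\otimes p)^\ell$.

If the defect is $\varepsilon$, any procedure that sees only the released data behaves as it would on clean data, up to $\varepsilon$ in the probability of every event. This covers accuracy, calibration and the coverage of confidence intervals at once. It does not require each released label to equal the latent label of its example.

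**Definition 3 (Joint Yield).** For a positive probability vector $p$ and an invertible $T$, let $q=Tp$ and let $Q=TD_p$ be the joint distribution of $(\tilde y,y^*)$. The *joint yield* is

$$\kappa^*(p)=\sigma_{\min}^2\big(D_q^{-1/2}\,Q\,D_p^{-1/2}\big).$$

## 3 Methods

### 3.1 Prune: Fit to Everything Seen Minus Everything Kept

The first method takes a parametric model, a target yield $\kappa$, and the regularity constant $\Lambda$ of Condition 1 below. Set

$$\alpha=\kappa+\tfrac1{2\Lambda},\qquad R=\tfrac1{16\Lambda^2},\qquad n_0=\lceil n^{9/10}\rceil,\qquad N=n-2n_0.$$

Let $\Pi$ be the projection onto the ball of radius $R$ about the origin.

**Algorithm 1 (Faithful Pruning).**

1. Let $\theta_0$ maximize the noisy likelihood of the first $n_0$ examples over a smallest $(1/n)$-net of $\Theta$.
2. Let $\hat H$ be the average, over the next $n_0$ features, of $\sum_i(q\,\tilde s\tilde s^\top-\alpha p\,ss^\top)(i|x)$ evaluated at $\theta_0$. Put $M_t=\sqrt n\,\mathrm{Id}+t\hat H$ and draw $U_0\sim\mathcal N(0,M_0)$.
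3. For each remaining example $z_t$, $t=1,\dots,N$:
   - Put $\hat\theta=\theta_0+\Pi(M_{t-1}^{-1}U_{t-1})$.
   - Keep $z_t$ with probability $\alpha\,p_{\hat\theta}(z_t)/q_{\hat\theta}(z_t)$.
   - Set $U_t=U_{t-1}+\tilde s_{\theta_0}(z_t)-\mathbb 1\{z_t\text{ kept}\}\,s_{\theta_0}(z_t)$.
4. Output the first $\ell$ kept examples. Fail if any step is undefined.

Apart from its random start, $\hat\theta$ is an approximate Newton step for

$$\sum_{z\text{ seen}}\log q_\theta(z)-\sum_{z\text{ kept}}\log p_\theta(z).$$

Each example seen supplies information $J$, and each example released spends information $I$. The objective is locally concave in expectation when $J-\alpha I$ is positive definite.

**Complexity.** After the pilot fit, each example costs $O(1)$ evaluations of the model and its gradient, and one $d\times d$ linear solve. The net search in step 1 may be expensive. Any pilot that is within $n^{-2/5}$ of $\theta^*$ with high probability can replace it.

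### 3.2 Count: Prune Without a Parametric Model

The second method takes a known invertible $T$, a partition of the feature space into cells, and a rate $\alpha>\kappa$. Put $A=T^{-1}$ and

$$\varphi_i(z)=1+\alpha\sum_jA_{ji}(z_j-1),\qquad z\in\mathbb C^m.$$

**Algorithm 2 (Faithful Counting).**

1. Use an initial segment of the data whose length is Poisson with mean $n'=n(1+\kappa/\alpha)/2$.
2. In each cell, let $\mathbf N=(N_1,\dots,N_m)$ count the noisy labels, and expand
$$\prod_i\varphi_i(z)^{N_i}=\sum_cG_{\mathbf N}(c)\,z_1^{c_1}\cdots z_m^{c_m}.$$
3. Draw $c$ with probability proportional to $\max(G_{\mathbf N}(c),0)$. For each $j$, keep $c_j$ uniformly chosen examples with label $j$ from the cell.
4. Output $\ell$ uniformly chosen kept examples in random order. Fail if any step runs out of examples.

The coefficients $G_{\mathbf N}$ invert the noise exactly on average, but some may be negative. We show that their negative mass is exponentially small when $\alpha$ is below the joint yield. For fixed $m$, the expansion takes polynomially many arithmetic operations.

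## 4 Theory

### 4.1 Unknown Noise Matrix

**Condition 1 ($\Lambda$-Regular).** For some $\Lambda\ge\max(2,d)$:

1. $\Theta$ is compact and convex, has diameter at most $\Lambda$, and contains the ball of radius $1/\Lambda$ about $\theta^*$.
2. For all $x$, $i$ and $\theta\in\Theta$, the probabilities $p_\theta(i|x)$ and $q_\theta(i|x)$ are positive, and the first three $\theta$-derivatives of their logarithms have norm at most $\Lambda$.
3. For all $\theta,\theta'\in\Theta$,
$$\mathbb E_P\sum_i\Big(\sqrt{q_\theta(i|x)}-\sqrt{q_{\theta'}(i|x)}\Big)^2\ge|\theta-\theta'|^2/\Lambda.$$

For a smooth model on a compact set, item 3 holds for some $\Lambda$ whenever the parameter is identifiable from noisy data and the noisy Fisher information is nonsingular. Logistic regression with unknown flip rates, nonzero slope and a bounded continuous feature is a standard example (see Hausman et al., 1998).

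Define

$$\kappa_{\rm info}=\sup\{\kappa:J\succeq\kappa I\},\qquad \kappa_{\rm del}=\operatorname*{ess\,inf}_x\,\min_i\frac{q(i|x)}{p(i|x)},\qquad \kappa_{\rm opt}=\min(\kappa_{\rm info},\kappa_{\rm del}).$$

**Theorem 1 (Faithful Pruning).** *There is an absolute constant $c$ such that, under Condition 1, if $0<\kappa\le\kappa_{\rm opt}-1/\Lambda$, then Algorithm 1 has defect at most $\Lambda^c\,n^{-1/10}$.*

The algorithm is given neither $P$ nor $\theta^*$. The bound is uniform over all pairs $(P,\theta^*)$ that meet the hypotheses.

**Theorem 2 (Optimality).** *Assume Condition 1 and let $n\to\infty$.*

*(a) If $\kappa>\kappa_{\rm info}$, there is $v\in\mathbb R^d$ such that, for every sequence of editors with yield $\kappa$, the larger of the defects at $\theta^*$ and $\theta^*+v/\sqrt n$ has positive lower limit. This holds even if the editor knows $P$.*

*(b) If $\kappa>\kappa_{\rm del}$, every sequence of pruners with yield $\kappa$ has defect tending to 1 at $\theta^*$.*

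Thus $\kappa_{\rm opt}$ is the exact threshold for pruning with defect that vanishes uniformly near $\theta^*$.

The formula also gives the cost of estimating the noise. Suppose $\theta=(w,T)$, where $p$ depends only on $w$. Then $\kappa_{\rm info}$ is the largest $\kappa$ with

$$J_{ww}-J_{wT}J_{TT}^{-1}J_{Tw}\succeq\kappa I_{ww}.$$

Knowing $T$ removes the subtracted term.

### 4.2 Known Noise Matrix

The next lemma shows that, under row dominance, information runs out no later than the supply of examples with any given label.

**Lemma 1 (Row Dominance).** *If $T$ is invertible and row-dominant, $p$ is positive and $q=Tp$, then $\kappa^*(p)\le T_{ii}\le q_i/p_i$ for every $i$.*

**Corollary 1 (Yield from the Joint).** *Assume Condition 1, with $T$ known, invertible and row-dominant. Put $\bar\kappa=\operatorname*{ess\,inf}_x\kappa^*(p(\cdot|x))$. Then $\kappa_{\rm opt}\ge\bar\kappa$.*

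*If the feature space is finite and the model contains all posteriors near the true one, then $\kappa_{\rm opt}=\kappa_{\rm info}=\bar\kappa$. In that case pruners and arbitrary editors have the same threshold.*

For two classes with symmetric flip rate $\eta$,

$$\kappa^*(p)=(1-2\eta)^2\,\frac{p(1-p)}{q(1-q)}.$$

Take a single feature value with $\eta=0.2$ and $p=0.8$, so that $q=0.68$. Then 80% of the labels are correct, and an oracle that knew $p$ could keep 85% of the data. Without that oracle the threshold is about 26%.

The sample size in Thm. 1 is a large polynomial in the dimension. Counting needs far less.

**Theorem 3 (Faithful Counting).** *Let $T$ be known, invertible and row-dominant. Let $\mathcal P$ be a compact set of positive probability vectors, and let $0<\kappa<\alpha<\min_{\mathcal P}\kappa^*$. There are $a,C>0$, depending only on $T,\mathcal P,\kappa,\alpha$, with the following property.*

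*Fix a partition into $K$ cells, each of probability at least $\beta$. Let $\bar p(\cdot|x)$ be the average clean posterior in the cell of $x$, and suppose it always lies in $\mathcal P$. Then Algorithm 2 has defect at most*

$$CKe^{-a\beta n}+2\sqrt{nV},\qquad V=\mathbb E_P\sum_j\Big(\sqrt{p(j|x)}-\sqrt{\bar p(j|x)}\Big)^2.$$

With $K$ equally likely feature values we have $V=0$, so $O(K\log(K/\varepsilon))$ examples give defect $\varepsilon$. Each posterior is then observed only logarithmically many times.

The theorem also covers features in $[0,1]$ with density bounded below, when the posterior takes values in a convex $\mathcal P$ and is Hölder with exponent above $1/2$. Cells of width about $(\log n)^2/n$ make both terms vanish.

### 4.3 Two Obstructions

A rule that always deletes a fixed set of pairs $(x,i)$ of positive clean probability has defect tending to 1. Under class overlap, CL with exact noisy posteriors and population thresholds is such a rule whenever it deletes anything. Randomizing the decisions is also insufficient if the model is simply held out.

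**Proposition 1 (Held-Out Pruning).** *Consider one feature value, two classes and a known symmetric flip rate $\eta\in(0,1/2)$. Suppose a rule fits keep probabilities $(w_0,w_1)$ on one part of the data, applies them independently to the other examples, and outputs the first $\lfloor\kappa n\rfloor$ kept. For every $\kappa>0$ and $p\in(0,1)$, its defect cannot tend to zero at both $p$ and $p+n^{-1/2}$.*

Class overlap cannot be dropped from the theory either.

**Proposition 2 (Deterministic Labels).** *Let $T$ have positive entries. For each $n$, let $f_n$ and $g_n$ be deterministic labelings that differ on a set of probability $1/n$. For every $\kappa>0$, no sequence of editors with yield $\kappa$ has defect tending to zero under both.*

Prop. 2 already applies to an unknown threshold on a uniform feature in $[0,1]$. Deterministic labels make most errors easy to find, yet in this example they rule out vanishing defect at every positive yield.

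## 5 Related Work

**Confident learning.** Northcutt et al. (2021) give conditions under which thresholded out-of-sample predictions find the label errors and estimate the joint. We take from them the goal of learner-independent cleaning, the focus on the joint, and row dominance. Our results concern overlapping classes, where individual errors are not identifiable.

**Noise estimation and robust learning.** Natarajan et al. (2013) and Patrini et al. (2017) correct the loss with $T^{-1}$. Liu and Tao (2016) weight examples by $p/q$, the ratio in step 3 of Algorithm 1. Li et al. (2021) and de Juan et al. (2026) give guarantees for estimating $T$. These works control a risk or a parameter, rather than the law of the whole released dataset.

**Comparison of experiments.** The smallest worst-case defect of an editor is Le Cam's deficiency, and the ordering of Gaussian experiments by their information matrices is classical (Le Cam, 1986; Torgersen, 1991). That theory explains the value $\kappa_{\rm info}$, and Thm. 2(a) is its standard two-point argument. The new content of Thm. 1 is achievability by deletion alone, with an arbitrary unknown feature distribution and a finite-sample bound. The quantity $\kappa^*$ is the smallest principal inertia component of the joint (Calmon et al., 2017).

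**Transforming samples.** Sampling correctors (Canonne et al., 2018) and sample amplification (Axelrod et al., 2020) also produce samples from a distribution without first learning it accurately. Algorithm 2 is related to Bernoulli factories (Keane and O'Brien, 1994; Nacu and Peres, 2005). Lou et al. (2024) also obtain reductions by truncating signed kernels. Our proof of Thm. 1 compares a forward process with a backward one, a device familiar from annealed importance sampling (Neal, 2001).

## 6 Conclusion and Future Work

In regular, correctly specified models with overlapping classes, pruning can produce data that every downstream procedure may treat as clean, and its optimal yield is $\min(\kappa_{\rm info},\kappa_{\rm del})$. This does not require finding the label errors. It requires accounting for the information that the released data carry.

The results do not cover overparameterized models or a fixed amount of misspecification, and we report no experiments. We have not optimized the rate $n^{-1/10}$ or the power of $\Lambda$. It remains open whether logistic regression reaches its optimal yield with a sample size nearly linear in the dimension, as the finite-feature model with known noise does.

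## Appendix A. Theorems and Proofs for Faithful Pruning

### Proof of Theorem 1 (Faithful Pruning)

We construct a second process, running backward in time, whose kept examples are exactly clean. We then bound the Kullback–Leibler divergence between the algorithm and this process.

Throughout, $C$ and $O(\cdot)$ hide factors $\Lambda^{O(1)}$. Since the defect is at most 1, we may assume that $n$ exceeds any fixed power of $\Lambda$. Put $\delta=n^{-2/5}$.

**Step 1: slack.** Since $\kappa_{\rm opt}\le\kappa_{\rm del}\le1$, we have $\alpha\le(1-\frac1{2\Lambda})\kappa_{\rm opt}$. Expanding item 3 of Condition 1 at $\theta^*$ gives $J\succeq(4/\Lambda)\mathrm{Id}$. Hence

$$J-\alpha I\succeq J/(2\Lambda)\succeq2\Lambda^{-2}\,\mathrm{Id}.\tag{1}$$

For almost every $x$, every $i$, and $|\theta-\theta^*|\le2R$, the derivative bounds give

$$\alpha\,p_\theta(i|x)/q_\theta(i|x)\le e^{-1/(2\Lambda)+4\Lambda R}=e^{-1/(4\Lambda)}.\tag{2}$$

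**Step 2: the pilot.** The net has at most $(3\Lambda n)^d$ points. The point nearest $\theta^*$ has likelihood at least $e^{-\Lambda}$ times that of $\theta^*$. Consider a net point farther than $\delta$ from $\theta^*$. By Markov's inequality for the square root of the likelihood ratio, it reaches this level with probability at most $\exp(\Lambda/2-n_0\delta^2/(2\Lambda))$. Since $n_0\delta^2\ge n^{1/10}$, a union bound gives $|\theta_0-\theta^*|\le\delta$ except with probability $n^{-1/10}$.

Let $H=\mathbb E[\hat H\mid\theta_0]$. By Chebyshev's inequality, $\|\hat H-H\|\le\delta$ except with probability $Cn^{-1/10}$.

Condition on a pilot with both properties. Translate coordinates so that $\theta_0=0$, and write $h=\theta^*$, so that $|h|\le\delta$. Smoothness gives $\|H-(J-\alpha I)\|\le C\delta$. By (1), the eigenvalues of $M_t$ lie in $[\mu_t/C,\,C\mu_t]$, where $\mu_t=\sqrt n+t$.

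**Step 3: two factorizations.** Record one step as $\omega=(x,i,b)$, where $b=1$ means kept. Densities are taken with respect to $P$ and counting measure. For $|u|\le R$, define:

| | $b=1$ | $b=0$ |
|---|---|---|
| $k_u(\omega)$ | $\alpha p_u/q_u$ | $1-\alpha p_u/q_u$ |
| $\pi_u(\omega)$ | $\alpha p_u$ | $1-\alpha$ |
| $r_u(\omega)$ | $1$ | $(q_u-\alpha p_u)/(1-\alpha)$ |

By (2), these functions are positive and their logarithms have three derivatives bounded by $C$. For all $u,v$ in the ball, both $q_vk_u$ and $\pi_vr_u$ are probability densities. Moreover,

$$q_uk_u=\pi_ur_u.\tag{3}$$

Let $\mathbb E_0$ denote expectation under $q_0k_0$. Let $\tilde s,a,\sigma,\zeta$ be the gradients at 0 of $\log q,\log k,\log\pi,\log r$, respectively. Differentiating the two normalizations shows that all four have mean zero and that $\mathbb E_0[\tilde sa^\top]=\mathbb E_0[\sigma\zeta^\top]=0$.

By (3), $\tilde s+a=\sigma+\zeta$. The increment of $U$ in the algorithm is therefore

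$$\xi=\tilde s-\sigma=\zeta-a.$$

The two orthogonality relations give

$$H=\mathbb E_0[\tilde s\tilde s^\top-\sigma\sigma^\top]=\mathbb E_0[\xi(\tilde s+a)^\top]=\mathbb E_0[\zeta\zeta^\top-aa^\top].\tag{4}$$

Substituting $\zeta=\xi+a$, and then $a=\zeta-\xi$, in the last expression yields

$$\mathbb E_0[\xi a^\top+a\xi^\top]=H-\mathbb E_0[\xi\xi^\top],\tag{5}$$

$$\mathbb E_0[\xi\zeta^\top+\zeta\xi^\top]=H+\mathbb E_0[\xi\xi^\top].\tag{6}$$

Finally, put $g(u)=\log q_u-\log\pi_u$. Then $\nabla g(0)=\xi$, and the information identity gives $\mathbb E_0\nabla^2g(0)=-H$.

**Step 4: the backward process.** Write

$$u_t=M_t^{-1}U_t,\qquad e_t=u_t-h,\qquad W_t=e_t^\top M_te_t.$$

Let $\gamma$ be the density of $\mathcal N(0,M_0)$ and $\gamma_t$ that of $\mathcal N(M_th,M_t)$. Under the algorithm's law $\mathbb F$, the path $(U_0,\omega_1,\dots,\omega_N)$ has density

$$\gamma(U_0)\prod_tq_h(\omega_t)\,k_{\Pi u_{t-1}}(\omega_t).$$

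Define a law $\mathbb B$ as follows. Draw $U_N\sim\gamma_N$. For $t=N,\dots,1$, draw $\omega_t$ from $\pi_hr_{\Pi u_t}$ and set $U_{t-1}=U_t-\xi(\omega_t)$. For fixed outcomes, the map from $U_N$ to $U_0$ is a translation. So $\mathbb B$ has density

$$\gamma_N(U_N)\prod_t\pi_h(\omega_t)\,r_{\Pi u_t}(\omega_t).$$

Under $\mathbb B$, whatever has been drawn before, each step is kept with probability $\alpha$, and a kept example has law $P\otimes p_h$. Thus the number kept is binomial, and given that number the kept examples are independent and exactly clean.

Use (3) and the formula $-\log\gamma_t(U_t)=\frac12W_t+\frac12\log\det(2\pi M_t)$. Telescoping gives

$$\mathrm{KL}(\mathbb F\,\|\,\mathbb B)=\tfrac12h^\top M_0h+\sum_{t=1}^N\mathbb E_{\mathbb F}\Delta_t,\tag{7}$$

where, with $g$ and $r$ evaluated at $\omega_t$,

$$\Delta_t=\tfrac12(W_t-W_{t-1})+\tfrac12\log\frac{\det M_t}{\det M_{t-1}}+g(h)-g(\Pi u_{t-1})+\log\frac{r_{\Pi u_{t-1}}}{r_{\Pi u_t}}.$$

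The first term in (7) is at most $n^{-3/10}$. From now on we work under $\mathbb F$.

**Step 5: the estimate stays near the truth.** Abbreviate $u=u_{t-1}$, $e=e_{t-1}$ and $\xi=\xi(\omega_t)$. The update is $u_t=u+M_t^{-1}(\xi-\hat Hu)$. It gives the exact identity

$$W_t-W_{t-1}=2e^\top\xi-e^\top\hat H(u+h)+(\xi-\hat Hu)^\top M_t^{-1}(\xi-\hat Hu).\tag{8}$$

Let $L=n^{1/50}$, let $\tau$ be the first $t\ge0$ with $W_t>L$, and put $\rho_t=|u_{t-1}|+\delta+\mu_t^{-1/2}$. For $1\le t\le\tau$ we have $\rho_t\le C(\sqrt{L/\mu_t}+\delta)$. Consequently $u_{t-1}$ and $u_t$ both lie in the ball of radius $R$, and

$$\sum_{1\le t\le\min(\tau,N)}\rho_t^3\le C\big(L^{3/2}n^{-1/4}+n\delta^3\big)\le Cn^{-1/5}.\tag{9}$$

For these $t$, (8) becomes

$$W_t-W_{t-1}=2e^\top\xi-e^\top H(u+h)+\xi^\top M_t^{-1}\xi+O(\rho_t^3).\tag{10}$$

Let $\mathbb E_t$ denote expectation given the path before step $t$. The conditional density of $\omega_t$ relative to $q_0k_0$ is

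$$\frac{q_hk_u}{q_0k_0}=1+h^\top(\tilde s+a)+e^\top a+O(\rho_t^2).\tag{11}$$

By (4), $\mathbb E_t\xi=Hh+\mathbb E_0[\xi a^\top]e+O(\rho_t^2)$. Insert this in (10), and use $u+h=e+2h$ and (5). This gives

$$\mathbb E_t[W_t-W_{t-1}]=-e^\top\mathbb E_0[\xi\xi^\top]e+O(\mu_t^{-1}+\rho_t^3)\le C(\mu_t^{-1}+\rho_t^3).$$

The accumulated drift up to $\min(\tau,N)$ is therefore at most $C\log n\le L/4$. By (8), the increments up to that time are at most $C\sqrt{L/\mu_t}$ in absolute value. These bounds have squares summing to at most $CL\log n$. Also $W_0\le2\chi_d^2+2$, where $\chi_d^2$ is a chi-squared variable. Its tail bound and the maximal Azuma inequality give

$$\Pr(\tau\le N)\le2\exp\big(-L/(C\log n)\big)\le n^{-4}.\tag{12}$$

**Step 6: cancellation through second order.** Fix $t\le\tau$. This event is determined before step $t$. Taylor expansion gives

$$g(h)-g(u)=-e^\top\xi-\tfrac12e^\top\nabla^2g(0)(u+h)+O(\rho_t^3),$$

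$$\log\frac{\det M_t}{\det M_{t-1}}=\operatorname{tr}(M_t^{-1}H)+O(\rho_t^3),$$

$$\log\frac{r_u}{r_{u_t}}=-\zeta^\top M_t^{-1}\xi+O(\rho_t^3).$$

Substitute these and (10) into $\Delta_t$. The terms $e^\top\xi$ cancel pointwise. Every remaining term is $O(\rho_t^2)$, so by (11) we may replace $\mathbb E_t$ with $\mathbb E_0$ at a cost of $O(\rho_t^3)$. The terms $e^\top H(u+h)$ then cancel, because $\mathbb E_0\nabla^2g(0)=-H$. What remains is

$$\mathbb E_t\Delta_t=\tfrac12\operatorname{tr}\Big(M_t^{-1}\big(\mathbb E_0[\xi\xi^\top]+H-\mathbb E_0[\xi\zeta^\top+\zeta\xi^\top]\big)\Big)+O(\rho_t^3).$$

The trace is zero by (6). By (9), the steps $t\le\tau$ contribute at most $Cn^{-1/5}$ to (7).

**Step 7: conclusion.** On every path, $|u_t|\le C(|U_0|+Ct)/\mu_t\le C(1+|u_0|)$. By (8) and the derivative bounds, $|\Delta_t|\le C(1+|u_0|^2)$. Cauchy–Schwarz and (12) show that the steps $t>\tau$ contribute at most $C/n$.

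Thus $\mathrm{KL}(\mathbb F\|\mathbb B)\le Cn^{-1/5}$. By Pinsker's inequality, the two laws are within $Cn^{-1/10}$ in total variation. Under $\mathbb B$, the number kept has mean $\alpha N\ge\kappa n+n/(4\Lambda)$, so it is at least $\ell$ except with probability $e^{-n/C}$. Adding the failure probabilities from Step 2 proves the theorem. ∎

### Proof of Theorem 2 (Optimality)

(a) Choose $v$ with $v^\top Jv<\kappa\,v^\top Iv$, and compare $\theta^*$ with $\theta^*+v/\sqrt n$. Both models are differentiable in quadratic mean. By local asymptotic normality (van der Vaart, 1998, Thm. 7.2), the log-likelihood ratio converges in law to $\mathcal N(-\sigma^2/2,\sigma^2)$. Here $\sigma^2=v^\top Jv$ for $n$ noisy examples, and $\sigma^2=\kappa v^\top Iv$ for $\ell$ clean ones. In each case the total variation distance tends to $2\Phi(\sigma/2)-1$, where $\Phi$ is the standard normal distribution function.

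An editor cannot increase total variation. By the triangle inequality, the larger of its two defects has lower limit at least

$$\Phi\big(\tfrac12\sqrt{\kappa v^\top Iv}\big)-\Phi\big(\tfrac12\sqrt{v^\top Jv}\big)>0.$$

(b) There are a label $i$, a set $B$ and a number $c$ with

$$\int_Bq(i|x)\,dP<c<\kappa\int_Bp(i|x)\,dP.$$

With probability tending to one, the input has fewer than $cn$ examples in $B\times\{i\}$, and so does the output of any pruner. A clean sample of size $\ell$ has more than $cn$ with probability tending to one. ∎

### Proof of Lemma 1 and Corollary 1

A square matrix and its transpose have the same singular values. Therefore

$$\kappa^*(p)=\min_{v\ne0}\frac{\sum_i(Tv)_i^2/q_i}{\sum_jv_j^2/p_j}=\min_{u\ne0}\frac{\sum_jp_j(T^\top u)_j^2}{\sum_iq_iu_i^2}.\tag{13}$$

Take $u$ to be the $i$th unit vector. Row dominance gives $\kappa^*(p)\le\sum_jp_jT_{ij}^2/q_i\le T_{ii}$. Also $q_i\ge T_{ii}p_i$. This proves the lemma, and shows that $\kappa_{\rm del}\ge\bar\kappa$.

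For a direction in parameter space, let $\dot p(x)$ be the derivative of the clean posterior. Since $T$ is fixed, the noisy posterior has derivative $T\dot p(x)$. Apply the first expression in (13) at each $x$ and integrate. This gives $J\succeq\bar\kappa I$, so $\kappa_{\rm opt}\ge\bar\kappa$.

The matrix $D_q^{-1/2}TD_p^{1/2}$ has largest singular value 1, with right singular vector $\sqrt p$. The first minimum in (13) is therefore attained by some $v$ with $\sum_jv_j=0$. In the unrestricted model, perturb the posterior in this direction at a feature value attaining $\bar\kappa$, and nowhere else. This shows that $\kappa_{\rm info}\le\bar\kappa$. The last claim follows from Thms. 1 and 2(a). ∎

### Proof of Theorem 3 (Faithful Counting)

Constants in this proof depend only on $T,\mathcal P,\kappa,\alpha$. First fix one cell, with average posterior $p\in\mathcal P$, and put $q=Tp$. In the Poissonized sample, the counts $N_i$ are independent Poisson variables with means $\lambda q_i$, where $\lambda\ge\beta n/2$ is $n'$ times the probability of the cell. We may assume that $\lambda$ exceeds a large constant. Let $\mathrm{neg}(\mathbf N)$ be the total negative mass of $G_{\mathbf N}$.

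**Step 1: unbiasedness.** Since $Aq=p$,

$$\mathbb E\prod_i\varphi_i(z)^{N_i}=\exp\Big(\alpha\lambda\sum_jp_j(z_j-1)\Big).$$

Expectation commutes with taking coefficients, because $\|G_{\mathbf N}\|_1\le C^{\sum_iN_i}$. So $\mathbb EG_{\mathbf N}$ is the law of independent Poisson variables with means $\alpha\lambda p_j$. The coefficients of $G_{\mathbf N}$ sum to one. Hence the vector $c$ drawn by the algorithm is within $\mathbb E\,\mathrm{neg}(\mathbf N)$ of this law in total variation.

**Step 2: a bound on the torus.** By (13), every complex vector $w$ satisfies

$$\sum_iq_i|(A^\top w)_i|^2\le\frac1{\kappa^*(p)}\sum_jp_j|w_j|^2.\tag{14}$$

Take $w_j=e^{\mathrm it_j}-1$, for which $2\operatorname{Re}w_j=-|w_j|^2$. Then

$$\sum_iq_i\big(|\varphi_i(e^{\mathrm it})|^2-1\big)\le-\alpha\Big(1-\frac\alpha{\kappa^*(p)}\Big)\sum_jp_j|e^{\mathrm it_j}-1|^2.\tag{15}$$

**Step 3: typical counts.** For $\nu$ near $q$, real $s$ near 0, and $t\in[-\pi,\pi]^m$, define

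$$\Psi_\nu(s)=\sum_i\nu_i\log\varphi_i(e^s),\qquad F_\nu(s,t)=\prod_i\left|\frac{\varphi_i(e^{s+\mathrm it})}{\varphi_i(e^s)}\right|^{\nu_i}.$$

At $(\nu,s)=(q,0)$, the Hessian of $\Psi$ is $\alpha D_p-\alpha^2AD_qA^\top$, which is positive definite by (14). At the same point, (15) and $\log y\le y-1$ give $F<1$ for $t\ne0$.

Hence there are $r,b>0$, uniform over $p\in\mathcal P$, such that $|\nu-q|\le r$ and $|s|\le r$ imply

$$\nabla^2\Psi_\nu(s)\succeq b\,\mathrm{Id},\qquad F_\nu(s,t)\le e^{-b|t|^2/4}.\tag{16}$$

Near $t=0$, the second bound follows from $\log F=-\frac12t^\top\nabla^2\Psi_\nu(s)\,t+O(|t|^3)$. Away from $t=0$, it follows from continuity and compactness, after decreasing $r$ and $b$.

Suppose that $\nu=\mathbf N/\lambda$ is within $r$ of $q$. For any $|s|\le r$, Cauchy's formula gives

$$G_{\mathbf N}(c)=\frac{e^{\lambda\Psi_\nu(s)-s\cdot c}}{(2\pi)^m}\int_{[-\pi,\pi]^m}e^{-\mathrm it\cdot c}\prod_i\left(\frac{\varphi_i(e^{s+\mathrm it})}{\varphi_i(e^s)}\right)^{N_i}dt.$$

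Choose $s$ to minimize $\lambda\Psi_\nu(s)-s\cdot c$ over $|s|\le r$.

*Case 1: the minimizer is interior.* Then $c=\lambda\nabla\Psi_\nu(s)$. Substitute $t=y/\sqrt\lambda$. On bounded sets of $y$, the integrand differs from $\exp(-\frac12y^\top\nabla^2\Psi_\nu(s)\,y)$ by $o(1)$, uniformly in $p,\nu,s$. By (16), it is dominated by $e^{-b|y|^2/4}$. The Gaussian integral is bounded below uniformly. So the real number $G_{\mathbf N}(c)$ is positive for all large $\lambda$.

*Case 2: the minimizer has $|s|=r$.* The objective is $b\lambda$-strongly convex and vanishes at 0, so its minimum is at most $-b\lambda r^2/2$. By (16), $|G_{\mathbf N}(c)|\le e^{-b\lambda r^2/2}$.

There are at most $(1+\sum_iN_i)^m$ nonzero coefficients. Thus $\mathrm{neg}(\mathbf N)\le Ce^{-a\lambda}$ for typical counts.

**Step 4: atypical counts.** By Parseval's identity and (15),

$$\mathbb E\sum_cG_{\mathbf N}(c)^2=\frac1{(2\pi)^m}\int\exp\Big(\lambda\sum_iq_i\big(|\varphi_i(e^{\mathrm it})|^2-1\big)\Big)\,dt\le1.$$

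Let $E$ be the event $|\mathbf N/\lambda-q|>r$. Cauchy–Schwarz and Poisson tail bounds give

$$\mathbb E[\mathrm{neg}(\mathbf N)\mathbb 1_E]\le\Big(\mathbb E\Big[\big(1+\textstyle\sum_iN_i\big)^m\mathbb 1_E\Big]\Big)^{1/2}\le Ce^{-a\lambda}.$$

So $c$ is within $Ce^{-a\lambda}$ of its target Poisson law. By Lemma 1, $q_j-\alpha p_j$ is bounded below by a positive constant. Tail bounds for $c$ and $\mathbf N$ separately then show that $c_j\le N_j$ for all $j$, except with probability $Ce^{-a\lambda}$.

**Step 5: the features.** Put $\bar q=T\bar p$. Given all the counts, the kept features with label $j$ in a cell are independent, with the law of $x$ conditioned on that cell and on $\tilde y=j$. Up to total variation $CKe^{-a\beta n}$, the kept examples therefore form a Poisson sample of mean size $\alpha n'$ from the density

$$f(j,x)=\bar p(j|x)\,q(j|x)/\bar q(j|x).$$

Since $n'<n$ and $\alpha n'>\kappa n$ by constant factors, steps 1 and 4 of the algorithm fail with exponentially small probability.

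It remains to compare $f$ with $p$. Lemma 1 gives $\bar p/\bar q\le1/\kappa$, and applying $T$ cannot increase Hellinger distance. In $L^2$ of $P$ times counting measure,

$$\|\sqrt f-\sqrt p\|\le\kappa^{-1/2}\|\sqrt q-\sqrt{\bar q}\|+\|\sqrt{\bar p}-\sqrt p\|\le2\sqrt{V/\kappa}.$$

The total variation distance between the $\ell$-fold products is at most $\sqrt\ell$ times this quantity, and hence at most $2\sqrt{nV}$. ∎

### Proof of Proposition 1 (Held-Out Pruning)

Suppose the defect vanishes at both parameter values, and let $p_n$ denote either one, with noisy probability $q_n$. Given $(w_0,w_1)$ and the number kept, the kept labels are independent Bernoulli$(\hat p)$, where

$$\operatorname{logit}\hat p=\operatorname{logit}q_n+\log(w_1/w_0).$$

The failure probability vanishes, so the output is within $o(1)$ of a mixture of the laws Bernoulli$(\hat p)^\ell$. Under this mixture, write the centered sample mean as $\sqrt\ell(\bar y-p_n)=Z+D$, where $D=\sqrt\ell(\hat p-p_n)$.

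Given $\hat p$, the variable $Z$ has mean zero and variance at most $1/4$. The sum converges in law to $\mathcal N(0,p(1-p))$, so $D$ is tight. By the conditional central limit theorem, $Z$ has the same normal limit and is asymptotically independent of $D$. Comparing characteristic functions shows that $D\to0$ in probability.

Thus $\log(w_1/w_0)$ estimates $\psi(p_n)=\operatorname{logit}p_n-\operatorname{logit}q_n$ with error $o_P(n^{-1/2})$ at both values. But

$$\psi'(p)=\frac1{p(1-p)}-\frac{1-2\eta}{q(1-q)}>0.$$

We would obtain a test between $p$ and $p+n^{-1/2}$ with vanishing error. This is impossible, because the two laws of the noisy data are contiguous. ∎

### Proof of Proposition 2 (Deterministic Labels)

Let $E$ be the event that the output contains an example $(x,g_n(x))$ with $g_n(x)\ne f_n(x)$. For a clean sample, $E$ has probability 0 under $f_n$, and probability tending to $1-e^{-\kappa}$ under $g_n$.

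Since $T$ has positive entries, the likelihood ratio of the noisy data under $g_n$ to that under $f_n$ has second moment at most $(1+C/n)^n\le e^C$, where $C$ depends only on $T$. By Cauchy–Schwarz, every editor satisfies

$$\Pr\nolimits_{g_n}(E)\le e^{C/2}\,\Pr\nolimits_{f_n}(E)^{1/2}.$$

The two defects therefore cannot both vanish. ∎
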